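\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\lead}{\operatorname{lead}}
\newcommand{\val}{\operatorname{val}}

\title{Capacity Region of $K$-User Discrete Memoryless Interference Channels with Several Jointly Strong Interferers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The capacity region of the $K$-user Discrete Memoryless Interference Channel (DMIC) was found in \cite{AR} when each receiver has one strong interferer and all its other interferers are very strong. Several strong interferers were allowed in \cite{Far}, provided that the receivers form more-capable chains. We give a single-letter condition under which any number of interferers are \emph{jointly strong}. We derive the capacity region when the interferers of each receiver split into a jointly strong set and a jointly very strong set. This strictly extends both earlier theorems.

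For finite-field fading channels whose gains are known only at the receivers, joint strength follows from finitely many explicit inequalities. If every link present is strong and no two interferers of a receiver interfere with each other, these inequalities decide exactly, for every $K$, whether joint decoding achieves capacity. We also find the capacity region of the many-to-one fading channel for every law of the cross gains, when the interferers have equally reliable direct links and the remaining direct link is never erased. Finally, for the real Gaussian Interference Channel (GIC) with binary inputs, joint decoding is optimal at every noise level if the minimum distance of each interference constellation is at least $2/\sqrt3$ times that of the direct links.
\end{abstract}

\section{INTRODUCTION}
Few interference channels have a known capacity region. With two users, strong interference is one of the solved cases, both for the GIC \cite{Sato,HK} and for the DMIC \cite{CoE}. Its extension to three or more users was posed as an open problem in \cite{GaK}. The difficulty is that structured codes can align several interfering signals \cite{SJVJ,BPT,PSP}. A receiver that could decode each interferer alone may then be unable to separate them.

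The 3-user GIC with one strong and one very strong interferer per receiver was solved by Chaaban and Sezgin \cite{ChS}. Strong interference results are also known for the cyclic GIC \cite{ZhY} and for a class of deterministic 3-user channels \cite{BaG}. Two-user finite-field fading channels were studied in \cite{ZhG,VMAZ}, and generic static many-to-one channels over finite fields in \cite{Sun}.

Our starting point is the theorem of Abhinav and Rajan \cite[Theorem 3]{AR} for the $K$-user DMIC. It requires $K-2$ of the interferers at each receiver to be very strong. The closest later work is that of Farsani \cite{Far,Far3}. There all the interferers may be strong, but each receiver must be more capable than some other receiver with respect to the whole group of its interferers. We compare a receiver with auxiliary channels instead, each of which may carry the information of several direct links at once.

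Our results are the following.
\begin{itemize}
\item We find the capacity region of the $K$-user DMIC with a jointly strong set and a jointly very strong set of interferers at each receiver. The sets may have any sizes (Theorem \ref{thm1} in Section \ref{sec3}).
\item For finite-field fading channels, we give an explicit condition for joint strength (Theorem \ref{thm2} in Section \ref{sec4}). It yields a necessary and sufficient condition for the optimality of joint decoding when all links present are strong and the interferers of a receiver do not hear one another (Theorem \ref{thm3}).
\item For many-to-one fading channels with equally reliable direct links for the interferers and an unerased direct link for the remaining user, we find the capacity region whether or not joint decoding is optimal (Theorem \ref{thm4}).
\item For the GIC with finite constellations, a direction suggested in \cite{AR}, we give distance conditions for joint strength (Theorem \ref{thm5} in Section \ref{sec5}). For real binary many-to-one channels, they determine when joint decoding is optimal at all noise levels, exactly for $K\le4$ and within $1.25$ dB for every $K$ (Corollary \ref{cor1}).
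\end{itemize}

The converse extends the chain argument of \cite{Far}. Auxiliary receivers are an established tool for outer bounds \cite{GoN}. We construct ours by packing matroid bases \cite{EdF} and by the entropic Kneser--Poulsen theorem of Aishwarya and Li \cite{AiL}.

\textit{\textbf{Notations:}} We put $[K]=\{1,\dots,K\}$. For $S\subseteq[K]$, we write $S^c=[K]\setminus S$, $X_S=(X_i)_{i\in S}$ and $R(S)=\sum_{i\in S}R_i$. The collection of all inputs other than $X_i$ is $\overline{X_i}$. Mutual information is $I[\cdot\,;\cdot]$, and $\epsilon_n$ denotes a sequence tending to zero.

\section{CHANNEL MODEL}
\label{sec2}
User-$i$, $i\in[K]$, maps a message $W_i$ of rate $R_i$ to a codeword $X_i^n$ over a finite alphabet. The messages are independent and uniform. The channel is memoryless, and Receiver-$i$ estimates $W_i$ from its output $Y_i^n$. The capacity region is the closure of the set of rate vectors for which the average error probability can be made to vanish. Outputs are finite, except in Section \ref{sec5}, where they contain Gaussian noise. The proofs in Section \ref{sec3} cover both cases.

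The set $\Gamma_j$ of \emph{interferers} of Receiver-$j$ consists of those $i\ne j$ for which the conditional law of $Y_j$ depends on $x_i$. As in \cite{AR}, User-$i$ is \emph{strong} at Receiver-$j$ if
\[
I[X_i;Y_i|\overline{X_i}]\le I[X_i;Y_j|\overline{X_i}]
\]
for all product distributions. It is \emph{very strong} if the same holds with $I[X_i;Y_j]$ on the right. A channel is \emph{many-to-one} if $\Gamma_i=\emptyset$ for all $i<K$.

An \emph{auxiliary output} is the output of any memoryless channel with input $X_{[K]}$. The actual outputs are examples. We compare outputs in two ways.
\begin{itemize}
\item $Y\succeq_T Z$ means that $I[X_T;Y]\ge I[X_T;Z]$ for every fixed value of $X_{T^c}$ and every \emph{joint} distribution of $X_T$.
\item $Z'$ is \emph{degraded from $Z$ given $X_D$} if some random map applied to $(Z,x_D)$ produces the law of $Z'$ for every input $x_{[K]}$.
\end{itemize}

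\section{CAPACITY REGION OF $K$-USER DMIC WITH JOINTLY STRONG-VERY STRONG INTERFERENCE}
\label{sec3}
Individual strength says little about a group of interferers. For example, let $Y_3=X_1+X_2+X_3$ over the binary field. User-$1$ and User-$2$ are both strong at Receiver-$3$, but it cannot separate them if they use the same linear code. The following definition excludes such behavior.

For $i\notin D$, say that an auxiliary output $Z$ \emph{serves User-$i$ given $X_D$} if one of the following holds.
\begin{enumerate}
\item[(A)] $Y_i$ is degraded from $Z$ given $X_D$.
\item[(B)] There is an auxiliary output $E$, whose law depends on $x_i$ only, such that $E$ is degraded from $Z$ given $X_D$ and $Y_i$ is degraded from $E$ given $\overline{X_i}$.
\end{enumerate}

\begin{definition}
\label{def1}
A set $T\subseteq[K]\setminus\{j\}$ is \emph{jointly strong} at Receiver-$j$ if it has an ordering $i_1,\dots,i_m$ and there are auxiliary outputs $Z_1,\dots,Z_m$ with the following property. With $Z_0=Y_j$ and $T^{(t)}=\{i_t,\dots,i_m\}$, for $1\le t\le m$,
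\begin{equation}
\label{ladder}
Z_{t-1}\succeq_{T^{(t)}}Z_t
\quad\text{and}\quad
Z_t\text{ serves User-}i_t\text{ given }X_{(T^{(t)})^c}.
\end{equation}
A set $V\subseteq[K]\setminus\{j\}$ is \emph{jointly very strong} at Receiver-$j$ if, for all $B\subseteq V$ and all product distributions,
\begin{equation}
\label{very}
\sum_{i\in B}I[X_i;Y_i|\overline{X_i}]\le I[X_B;Y_j|X_{V\setminus B}].
\end{equation}
\end{definition}

Two lemmas prepare the converse. The first is known, and we include its short proof.

\begin{lemma}[{\cite{KoM}, \cite[Lemma 3]{Far}}]
\label{lem1}
If $Y\succeq_TZ$, then $H(X_T^n|Y^n,X_{T^c}^n)\le H(X_T^n|Z^n,X_{T^c}^n)$ for every $n$ and every input distribution.
\end{lemma}
\begin{IEEEproof}
Condition on a value of $X_{T^c}^n$, and take the two outputs independent given the inputs. With $U_k=(Y^{k-1},Z_{k+1}^n)$, memorylessness gives
\[
H(X_T^n|U_k,Z_k)-H(X_T^n|U_k,Y_k)=I[X_{T,k};Y_k|U_k]-I[X_{T,k};Z_k|U_k]\ge0 .
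\]
The sum of the left sides over $k$ telescopes to the required difference.
\end{IEEEproof}

\begin{lemma}
\label{lem2}
If $T$ is jointly strong at Receiver-$j$ and $X_1^n,\dots,X_K^n$ are independent, then
\[
H(X_T^n|Y_j^n,X_{T^c}^n)\le\sum_{i\in T}H(X_i^n|Y_i^n).
\]
\end{lemma}
\begin{IEEEproof}
Let $D_t=(T^{(t)})^c$ and $e_t=H(X^n_{T^{(t)}}|Z^n_{t-1},X^n_{D_t})$, with $e_{m+1}=0$. By Lemma \ref{lem1} and the chain rule,
\[
e_t\le H(X^n_{T^{(t)}}|Z_t^n,X^n_{D_t})=H(X^n_{i_t}|Z_t^n,X^n_{D_t})+e_{t+1}.
\]
Put $i=i_t$. In case (A), data processing bounds the first term on the right by $H(X_i^n|Y_i^n)$. In case (B), the pair $(X_i^n,E^n)$ is independent of $\overline{X_i}^{\,n}$, so
\[
H(X^n_i|Z_t^n,X^n_{D_t})\le H(X_i^n|E^n)=H(X_i^n|E^n,\overline{X_i}^{\,n})\le H(X_i^n|Y_i^n).
\]
Summing over $t$ proves the lemma.
\end{IEEEproof}

\begin{theorem}
\label{thm1}
Suppose that, for every $j$, the set $\Gamma_j$ is the disjoint union of a set $T_j$ that is jointly strong and a set $V_j$ that is jointly very strong at Receiver-$j$. Then the capacity region consists of the nonnegative rate vectors satisfying
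\begin{equation}
\label{region}
R(S)\le I[X_S;Y_j|X_{S^c},Q]\qquad\text{for all $j$ and all $S$ with }j\in S\subseteq T_j\cup\{j\}
\end{equation}
for some distribution $p_Q\prod_ip_{X_i|Q}$, where $Q$ takes at most $1+\sum_j2^{|T_j|}$ values.
\end{theorem}
\begin{IEEEproof}
\textit{Converse:} Fano's inequality gives $H(X_i^n|Y_i^n)\le H(W_i|Y_i^n)\le n\epsilon_n$ and $nR_i\le H(X_i^n)+n\epsilon_n$. For $S$ as in (\ref{region}), Lemma \ref{lem2} then gives
\begin{equation}
\label{equiv}
H(X_S^n|Y_j^n,X_{S^c}^n)\le H(X_j^n|Y_j^n)+H(X_{T_j}^n|Y_j^n,X_{T_j^c}^n)\le Kn\epsilon_n .
\end{equation}
Hence
\begin{align*}
nR(S)&\stackrel{(a)}{\le}H(X_S^n|X_{S^c}^n)+Kn\epsilon_n\\
&\stackrel{(b)}{\le}I[X_S^n;Y_j^n|X_{S^c}^n]+2Kn\epsilon_n\\
&\stackrel{(c)}{\le}\sum_{k=1}^nI[X_{S,k};Y_{j,k}|X_{S^c,k}]+2Kn\epsilon_n .
\end{align*}
Here $(a)$ uses the independence of the codewords, $(b)$ is (\ref{equiv}), and $(c)$ uses memorylessness. A uniform time index $Q$ turns these bounds into (\ref{region}), for all $(j,S)$ at once. Carath\'eodory's theorem gives the cardinality bound. The region is therefore compact, and we may let $n\to\infty$.

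\textit{Achievability:} Multiply the rates by a factor slightly below one, and give each user of rate zero a single codeword. Draw a time-sharing sequence from $p_Q$ and independent random codebooks from $p_{X_i|Q}$.

Receiver-$j$ first decodes the users in $V_j$ jointly, treating the others as noise. The multiple-access bounds on $R(B)$, $B\subseteq V_j$, are $I[X_B;Y_j|X_{V_j\setminus B},Q]$. They are met because of (\ref{very}) and the single-user bounds in (\ref{region}).

It then looks for the unique message of User-$j$ whose codeword is jointly typical with the output, the decoded codewords and some codewords of the users in $T_j$. This is simultaneous nonunique decoding \cite{GaK}. An error event is indexed by the set $S\ni j$ of users whose messages are wrong. By the packing lemma, its probability vanishes if $R(S)<I[X_S;Y_j|X_{S^c},Q]$. Conditioning on the inputs outside $\Gamma_j\cup\{j\}$ is harmless here, since they do not affect $Y_j$.
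\end{IEEEproof}

We call (\ref{region}) with $T_j=\Gamma_j$ the \emph{joint decoding region}. The proof shows that it is achievable on every channel.

The two earlier theorems are recovered as follows. A single strong interferer $i$ forms a jointly strong set, with $Z_1=Y_i$. Very strong interferers satisfy (\ref{very}), because $I[X_B;Y_j|X_{V\setminus B}]\ge\sum_{i\in B}I[X_i;Y_j]$ for independent inputs. Thus \cite[Theorem 3]{AR} is contained in the case $|T_j|=1$. The conditions of \cite{Far} are the case $V_j=\emptyset$, $Z_t=Y_{i_t}$. Example 1 below satisfies the hypothesis of Theorem \ref{thm1} and neither of the earlier ones.

\section{CAPACITY REGION OF $K$-USER FINITE-FIELD FADING CHANNELS}
\label{sec4}
Let $\F$ be the field with $q$ elements, and take logarithms to base $q$. Consider the DMIC with inputs in $\F$ and outputs
\[
Y_j=\Big(G_j,\ \sum_{i=1}^KG_{ij}X_i\Big),\qquad G_j=(G_{1j},\dots,G_{Kj})\in\F^K .
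\]
The gains are i.i.d.\ over time and unknown to the transmitters. At any one time, their joint law is arbitrary. Put
\[
d_i=P\{G_{ii}\ne0\},\qquad f_j(S)=P\{G_{ij}\ne0\text{ for some }i\in S\}.
\]
We assume $d_i>0$ and number the users so that $d_1\le\dots\le d_K$. User-$i$ is strong at Receiver-$j$ exactly when $f_j(\{i\})\ge d_i$. Uniform inputs maximize every bound in (\ref{region}), so the joint decoding region is the polytope $\mathcal J$ of nonnegative vectors with
\begin{equation}
\label{J}
R(S)\le f_j(S)\qquad\text{for all $j$ and all $S$ with }j\in S\subseteq\Gamma_j\cup\{j\}.
\end{equation}

Let $\F^T$ be the space of vectors supported on $T$. For a subspace $L$, let $\lead(L)$ be the set of positions at which the nonzero vectors of $L$ have their first nonzero entry. It has $\dim L$ elements. Define
\[
\phi_j(L)=P\{G_j\cdot x\ne0\text{ for some }x\in L\}.
\]
We say that $T$ satisfies the \emph{subspace condition} at Receiver-$j$ if
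\begin{equation}
\label{sub}
\phi_j(L)\ \ge\sum_{i\in\lead(L)}d_i\qquad\text{for every subspace }L\subseteq\F^T .
\end{equation}
For $|T|=1$ this is the usual strong interference condition.

\begin{theorem}
\label{thm2}
A set $T\subseteq[K]\setminus\{j\}$ satisfying (\ref{sub}) is jointly strong at Receiver-$j$. In particular, if $\Gamma_j$ satisfies (\ref{sub}) at Receiver-$j$ for every $j$, the capacity region is $\mathcal J$.
\end{theorem}
\begin{IEEEproof}
Rename the users of $T$ as $1,\dots,m$, keeping their order. Let $\pi$ be the law of their gains at Receiver-$j$, a distribution on $\F^m$.

A \emph{packing} is a family of weights $\lambda(B)\ge0$ on the subsets $B\subseteq\F^m$, of total at most one, such that $\sum_{B\ni g}\lambda(B)\le\pi(g)$ for every $g$. It defines an auxiliary output $Z_\lambda$. With probability $\lambda(B)$, this output is $(B,(g\cdot X_T)_{g\in B})$. With the remaining probability, it is an erasure. For fixed $X_{T^c}$ and any joint law of $X_T$, subadditivity of entropy gives
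\begin{equation}
\label{pack}
I[X_T;Z_\lambda]=\sum_B\lambda(B)H\big((g\cdot X_T)_{g\in B}\big)\le\sum_g\pi(g)H(g\cdot X_T)=I[X_T;Y_j].
\end{equation}
Thus $Y_j\succeq_TZ_\lambda$.

For $A\subseteq\F^m$, let $r_t(A)$ be the rank of $A$ after the first $t-1$ coordinates are deleted. Call $B$ a \emph{$t$-basis} if $|B|=r_t(B)=m-t+1$. Put $\delta_t=d_t-d_{t-1}$, with $d_0=0$. We claim that some packing gives total weight $\delta_t$ to the $t$-bases for each $t$, and no weight to other sets. This is a fractional form of matroid base packing \cite{EdF}, which we prove directly.

The total weight required is $d_m\le1$. By the separating hyperplane theorem, it suffices to find, for every $y:\F^m\to[0,\infty)$, $t$-bases $B_t$ such that
\begin{equation}
\label{dual}
\sum_t\delta_t\sum_{g\in B_t}y(g)\le\sum_g\pi(g)y(g).
\end{equation}
Let $A_s=\{g:y(g)\le s\}$ and $L_s=\{x:g\cdot x=0\text{ for all }g\in A_s\}$. Scan the vectors in increasing order of $y$, and put a vector in $B_t$ whenever it raises $r_t$. Then $|B_t\cap A_s|=r_t(A_s)$ for every $s$, so
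\[
|B_t\setminus A_s|=\dim\{x\in L_s:x_1=\dots=x_{t-1}=0\}=|\{i\in\lead(L_s):i\ge t\}| .
\]
It follows from (\ref{sub}) that
\[
\sum_t\delta_t|B_t\setminus A_s|=\sum_{i\in\lead(L_s)}d_i\le\phi_j(L_s)\le\pi\{g:y(g)>s\}.
\]
Integrating over $s\ge0$ gives (\ref{dual}) and proves the claim.

Take $Z_1=\dots=Z_m=Z_\lambda$ for this packing. Suppose that $x_1,\dots,x_{i-1}$ are known. Whenever $B$ is a $t$-basis with $t\le i$, the output determines $x_t,\dots,x_m$, and in particular $x_i$. This event has probability $\delta_1+\dots+\delta_i=d_i$, whatever the inputs. We can therefore produce an output $E$ that equals $x_i$ with probability $d_i$ and is erased otherwise.

From $E$ and $\overline{X_i}$ we can simulate $Y_i$. Draw $G_i$ conditioned on $G_{ii}=0$ if $E$ is erased, and conditioned on $G_{ii}\ne0$ otherwise. Hence (B) holds, and $T$ is jointly strong. The last assertion follows from Theorem \ref{thm1}.
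\end{IEEEproof}

\textbf{Example 1:} Let $K=3$ and $q=2$, with independent gains. Each direct gain equals $1$ with probability $d$, and each cross gain with probability $p$. For the two interferers of a receiver, $\phi_j$ equals $p$ on either axis, $2p(1-p)$ on the diagonal and $2p-p^2$ on the whole plane. Thus (\ref{sub}) reads
\[
d\le\min\{2p(1-p),\ p-p^2/2\}.
\]
For $p=2/3$ and $d=4/9$, the capacity region is therefore
\[
R_i\le\tfrac49,\qquad R_i+R_k\le\tfrac{22}{27}\quad(i\ne k),\qquad R_1+R_2+R_3\le\tfrac{76}{81}.
\]
No interferer is very strong, since uniform inputs give $I[X_i;Y_j]=10/81<d$ for $i\neq j$. So \cite{AR} does not apply. The conditions of \cite{Far} require $Y_1\succeq_{\{2,3\}}Y_i$ for $i=2$ or $i=3$. Both fail: when $X_2=X_3$ is uniform, the mutual information is $12/27$ at Receiver-$1$ and $14/27$ at the other two.

The next theorem shows that the subspace condition is exact for a large class of networks. Call a bound in (\ref{J}) \emph{essential} if deleting it enlarges $\mathcal J$.

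\begin{theorem}
\label{thm3}
In the finite-field fading channel, suppose that for every $j$,
\begin{enumerate}
\item every $i\in\Gamma_j$ is strong at Receiver-$j$, and
\item $i\notin\Gamma_k$ whenever $i,k\in\Gamma_j$.
\end{enumerate}
Then $\mathcal J$ is the capacity region if and only if, for every essential bound $(j,S)$ with $|S|\ge3$, the set $S\setminus\{j\}$ satisfies (\ref{sub}) at Receiver-$j$.
\end{theorem}

The second hypothesis holds for many-to-one channels and, more generally, whenever the interference graph has no triangle. For one family we can also give the capacity region when (\ref{sub}) fails.

\begin{theorem}
\label{thm4}
Consider a many-to-one finite-field fading channel with $d_1=\dots=d_{K-1}=d$, $d_K=1$ and any law of the cross gains. For $S\subseteq[K-1]$, let
\[
\rho(S)=\min_{L\subseteq\F^S}\big\{\phi_K(L)+d\,(|S|-\dim L)\big\},
\]
where $L$ ranges over subspaces. The capacity region consists of the nonnegative rate vectors with $R_i\le d$ for $i<K$ and
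\begin{equation}
\label{lov}
R_K+\frac1d\int_0^d\rho\big(\{i<K:R_i>s\}\big)\,ds\le1 .
\end{equation}
\end{theorem}

Theorems \ref{thm3} and \ref{thm4} are proved in the Appendix. The case $K=q=2$ of Theorem \ref{thm4} is contained in \cite{ZhG}.

\textbf{Example 2:} In Theorem \ref{thm4}, take $K=3$ and $q=2$, with independent cross gains equal to $1$ with probability $p>2/3$. Let $2p(1-p)<d\le p-p^2/2$. Independent inputs satisfy $H(X_1+X_2)\ge\frac12(H(X_1)+H(X_2))$. Therefore
\[
\sum_{i\in B}I[X_i;Y_i|\overline{X_i}]\le I[X_B;Y_3|X_{B^c}]
\]
for all $B\subseteq\{1,2\}$ and all product distributions. Yet (\ref{lov}) becomes
\[
R_3+\max\{R_1,R_2\}+\frac{2p(1-p)}{d}\min\{R_1,R_2\}\le1,
\]
and the capacity region is strictly larger than $\mathcal J$. This natural condition on product distributions therefore cannot replace joint strength in Theorem \ref{thm1}.

\section{CAPACITY REGION OF $K$-USER GIC WITH FINITE CONSTELLATIONS}
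\label{sec5}
Now let
\[
Y_j=\sum_{i=1}^Kh_{ij}X_i+N_j,\qquad h_{ii}=1,
\]
where the noises are real, or circularly symmetric complex, Gaussian variables of common variance $\sigma^2$. Each $X_i$ lies in a finite constellation, with no other input constraint. The channel is \emph{real binary} if it is real and every constellation is $\{0,1\}$. In that case, put
\[
\Delta_j(T)=\min_{x_T\ne x_T'}\Big|\sum_{i\in T}h_{ij}(x_i-x_i')\Big| .
\]
We use the following form of the entropic Kneser--Poulsen theorem.

\begin{lemma}[{\cite[Theorem 1.5]{AiL}}]
\label{lem3}
Let $a$ and $b$ map a finite set into Euclidean spaces, with $\|b(x)-b(x')\|\le\|a(x)-a(x')\|$ for all $x,x'$. Let $N$ and $N'$ be white Gaussian noises with the same variance per coordinate. Then $I[X;b(X)+N']\le I[X;a(X)+N]$ for every law of $X$.
\end{lemma}

The result is stated in \cite{AiL} for differential entropies and $1$-Lipschitz maps of one Euclidean space. Padding with zero coordinates and applying Kirszbraun's extension theorem gives the form above.

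\begin{theorem}
\label{thm5}
A set $T\subseteq[K]\setminus\{j\}$ is jointly strong at Receiver-$j$, for every $\sigma>0$, in each of the following cases.
\begin{enumerate}
\item $\big|\sum_{i\in T}h_{ij}(x_i-x_i')\big|^2\ge\sum_{i\in T}|x_i-x_i'|^2$ for all input vectors $x_T,x_T'$.
\item The channel is real binary and $\Delta_j(T)\ge2/\sqrt3$.
\item The channel is real binary, $|T|\le3$ and $\Delta_j(T)\ge1$.
\end{enumerate}
Hence, if every nonempty $\Gamma_j$ falls under one of these cases, the capacity region is the joint decoding region.
\end{theorem}
\begin{IEEEproof}
\textbf{Case 1:} Let every $Z_t$ be $(X_i+N_i')_{i\in T}$, with independent copies $N_i'$ of the noise. Lemma \ref{lem3} gives $Y_j\succeq_TZ_1$, and (B) holds with $E=X_i+N_i'$.

\textbf{Case 2:} Order $T$ arbitrarily, and put $c=2/\sqrt3$. We construct the $Z_t$ so that the following property holds at each step $t$. Once the inputs outside $T^{(t)}$ are fixed, $Z_{t-1}$ is equivalent to a scalar output $\psi(X_{T^{(t)}})+N$, and the values of $\psi$ at distinct arguments are at least $c$ apart. This is true for $t=1$.

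Fix the inputs outside $T^{(t)}$ and list the values of $\psi$ in increasing order. Define $\psi'$ by keeping this order and changing the gaps between neighbors. A gap of length $\gamma$ across which $x_{i_t}$ changes is shortened to $\sqrt{\gamma^2-1}$. All other gaps are unchanged. Let
\[
Z_t=\big(X_{i_t}+N',\ \psi'(X_{T^{(t)}})+N''\big).
\]
Neighbors are at the same distance under $(x_{i_t},\psi')$ as under $\psi$. By the triangle inequality, no other distance increases. So $Z_{t-1}\succeq_{T^{(t)}}Z_t$ by Lemma \ref{lem3}. The first coordinate of $Z_t$ gives (B).

When $x_{i_t}$ is also fixed, $Z_t$ is equivalent to its second coordinate. Consider two consecutive points with this value of $x_{i_t}$. If they were neighbors, their gap is unchanged. Otherwise two shortened gaps lie between them, of total length at least $2\sqrt{c^2-1}=c$. The property thus holds at step $t+1$.

\textbf{Case 3:} We use the same construction with $c=1$, choosing the order so that the gaps that remain are at least one. After flipping input labels and renaming users, the gains are $0<h_1<\dots<h_{|T|}$. The case $|T|=1$ is immediate.

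If $|T|=2$, take User-$2$ first. Its labels along the line are $0,0,1,1$, so only the middle gap is shortened. If $|T|=3$ and $h_3>h_1+h_2$, take User-$3$ first, for the same reason. In the remaining case, the points in increasing order are
\[
0,\quad h_1,\quad h_2,\quad h_3,\quad h_1+h_2,\quad h_1+h_3,\quad h_2+h_3,\quad h_1+h_2+h_3 .
\]
Take User-$1$ first. Its labels are $0,1,0,0,1,1,0,1$. The two end gaps have length $h_1=(h_3-h_2)+(h_1+h_2-h_3)\ge2$, so they remain at least $\sqrt3$. Between consecutive points with the same label, there is always an end gap or an unchanged gap.

In both cases with $|T|=3$, each value of the first input now leaves four points at least one apart, ordered as for $|T|=2$. The argument for $|T|=2$ finishes the construction.
\end{IEEEproof}

\begin{corollary}
\label{cor1}
Consider a real binary many-to-one GIC with $\Gamma_K=[K-1]$, and let $\Delta=\Delta_K(\Gamma_K)$. For joint decoding to achieve the capacity region at every $\sigma>0$, it is necessary that $\Delta\ge1$ and sufficient that $\Delta\ge2/\sqrt3$. For $K\le4$, the condition $\Delta\ge1$ is necessary and sufficient.
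\end{corollary}
\begin{IEEEproof}
Sufficiency is Theorem \ref{thm5}. Suppose that $\Delta<1$. Let $p_\sigma$ be a product distribution that maximizes $I[X_{[K]};Y_K]$, with maximum $C_\sigma$. The sum-rate in the joint decoding region is at most $C_\sigma$. Treating interference as noise under $p_\sigma$ achieves
\begin{equation}
\label{tin}
\sum_iI[X_i;Y_i]=C_\sigma+H(X_{[K-1]}|Y_K,X_K)-\sum_{i<K}H(X_i|Y_i).
\end{equation}

As $\sigma\to0$, $I[X_{[K]};Y_K]$ tends to $H(\sum_ih_{iK}X_i)$ uniformly in the input law. This entropy strictly increases when a constant input is replaced by an independent nonconstant one. By compactness, there is an $\eta>0$ such that $p_\sigma$ gives every input vector probability at least $\eta$ for all small $\sigma$.

Let $\Phi$ be the standard normal distribution function. In nats, a conditional entropy is at least the minimum error probability. Two interference points at distance $\Delta$ therefore give
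\[
H(X_{[K-1]}|Y_K,X_K)\ge2\eta\,\Phi\Big(-\frac{\Delta}{2\sigma}\Big)=e^{-(\Delta^2+o(1))/(8\sigma^2)}.
\]
By Fano's inequality, $H(X_i|Y_i)$ for $i<K$ is at most the binary entropy of $\Phi(-1/(2\sigma))$, which is $e^{-(1+o(1))/(8\sigma^2)}$. So (\ref{tin}) exceeds $C_\sigma$ for small $\sigma$.
\end{IEEEproof}

\section{DISCUSSION}
\label{sec6}
For a general DMIC, Theorem \ref{thm1} gives a sufficient condition only. Our necessity results are confined to the classes in Theorem \ref{thm3} and Corollary \ref{cor1}. When interferers hear one another, joint decoding can be optimal although (\ref{sub}) fails. This happens, for instance, if all three receivers observe $X_1+X_2+X_3$. An exact criterion for fading networks of arbitrary topology remains open. We also do not know whether the constant $2/\sqrt3$ can be lowered to $1$ for $K\ge5$, or how Theorem \ref{thm4} extends to unequal direct links.

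\section*{APPENDIX}
Both proofs use nested linear codes to align the interference, an idea taken from \cite{BPT,PSP}.

\begin{lemma}
\label{lem4}
Fix $j$, a set $T\not\ni j$ and a subspace $L\subseteq\F^T$. For each $\ell$ there are independent random words $U_i\in\F^\ell$, $i\in T$, such that
\begin{align}
\alpha_i&:=I[U_i;E_i]\ge\ell d_i-o(\ell),\label{alpha}\\
\beta&:=H\Big(\sum_{i\in T}G_{ij}^\ell U_i\,\Big|\,G_j^\ell\Big)\le\ell\Big(\phi_j(L)+\sum_{i\in T\setminus\lead(L)}d_i\Big).\label{beta}
\end{align}
Here $E_i$ retains each symbol of $U_i$ independently with probability $d_i$, and products are taken symbol by symbol.
\end{lemma}
\begin{IEEEproof}
Let $k_i=\lfloor\ell d_i\rfloor$. Let the $u_i$ be independent, with $u_i$ uniform on the row vectors of $\F^\ell$ supported on the first $k_i$ coordinates. Put $U_i=u_iM$ for a common $\ell\times\ell$ matrix $M$.

Then $\alpha_i$ is the expected rank of the submatrix of $M$ formed by its first $k_i$ rows and the unerased columns. A uniform $a\times b$ matrix with $a\le b$ has on average at most two vectors in its left kernel. By Jensen's inequality and transposition, a uniform matrix of any shape thus has expected rank at least $\min\{a,b\}-1$. The number of unerased columns is binomial with mean $\ell d_i$. So, for uniform $M$, the sum of the nonnegative terms $k_i-\alpha_i$ has mean $O(\sqrt\ell)$. Some fixed $M$ therefore satisfies (\ref{alpha}) for all $i$.

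Choose a basis $(v^{(t)})_{t\in\lead(L)}$ of $L$ in which $v^{(t)}$ has its first nonzero entry at $t$. Consider the tuples
\[
u_i=\sum_{t\in\lead(L)}v_i^{(t)}c_t,\qquad i\in T,
\]
where $c_t\in\F^\ell$ is supported on the first $k_t$ coordinates. They are admissible, because $v_i^{(t)}\ne0$ implies $i\ge t$ and hence $k_i\ge k_t$. They form a subspace of codimension $\sum_{i\in T\setminus\lead(L)}k_i$ in the space of all admissible tuples.

On this subspace, the vector of transmitted symbols lies in $L$ at every time. The interference therefore vanishes whenever $G_j$ is orthogonal to $L$. For fixed gains, the linear map from $(u_i)$ to the interference thus has rank at most this codimension plus the number of the other times. Its expected rank is $\beta$, which proves (\ref{beta}).
\end{IEEEproof}

\begin{center}\textbf{Proof of Theorem \ref{thm3}}\end{center}

\textit{Sufficiency:} A set $S$ with $|S|\ge3$ occurs in (\ref{J}) for at most one $j$. Indeed, if it occurred for $j$ and $j'$, a third user $k\in S$ would satisfy $k,j'\in\Gamma_j$ and $k\in\Gamma_{j'}$, contrary to the second hypothesis.

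The polytope $\mathcal J$ has nonempty interior, so it is determined by its facets. It is therefore described by nonnegativity, the bounds with $|S|\le2$, and the essential bounds with $|S|\ge3$. For each of these bounds, $S\setminus\{j\}$ is jointly strong by Theorem \ref{thm2}. The converse argument of Theorem \ref{thm1}, applied with this set in place of $T_j$, shows that the bound holds on the capacity region. Since $\mathcal J$ is achievable, the two regions coincide.

\textit{Necessity:} Let $(j,S)$ be essential with $|S|\ge3$, and suppose that $T=S\setminus\{j\}$ violates (\ref{sub}) for some $L$. Lemma \ref{lem4} gives a length $\ell$ and words $U_i$ with $\beta<\sum_{i\in T}\alpha_i$. Fix a number $\beta'$ strictly between these two.

Join an interior point of $\mathcal J$ to a nonnegative point that violates only the bound $(j,S)$. The segment contains a positive vector $R^0$ with $R^0(S)=f_j(S)$ at which all other bounds are strict.

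We split rates as in \cite{HK}, and treat frames of $n_0\ge\ell$ channel uses as single symbols. Users outside $S$ send zero. Let $\tilde X_i$, $i\in S$, be independent and uniform on $\F^{n_0}$. User-$j$ sends $\tilde X_j$. User-$i$, $i\in T$, sends $\tilde X_i+(U_i,0)$, where $U_i$ is padded with zeros. Each $\tilde X_i$ and each $U_i$ carries its own message through an independent random codebook over frames.

Let $k\in S$ and $B\subseteq S$. Given the gains and $\tilde X_{S\setminus B}$, the received symbols are independent and uniform at the times when some user in $B$ has a nonzero gain at Receiver-$k$. Given the gains and all of $\tilde X_S$, the received frame has entropy at most $\ell$, and exactly $\beta$ if $k=j$. Hence
\begin{equation}
\label{frames}
I[\tilde X_B;Y_k^{n_0}|\tilde X_{S\setminus B}]\ge n_0f_k(B)-\ell,
\qquad
I[\tilde X_S;Y_j^{n_0}]\ge n_0f_j(S)-\beta .
\end{equation}
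Give $\tilde X_i$ the rate $R_i^0$ per channel use for $i\in T$, and give $\tilde X_j$ the rate $R^0_j-\beta'/n_0$. Take $n_0$ large enough that this rate is positive and that $\ell/n_0$ is smaller than the slack in every strict bound at $R^0$.

By (\ref{frames}), all the constraints with $j\in B\subseteq S$ hold strictly at Receiver-$j$. It recovers its message by nonunique decoding, treating the $U_i$ as noise.

By the second hypothesis, Receiver-$i$, $i\in T$, hears no active user except User-$i$ and possibly User-$j$. If it hears User-$j$, the first hypothesis gives $R_j^0<d_j\le f_i(\{j\})$. Together with the strict bounds $(i,\{i\})$ and $(i,\{i,j\})$, this allows it to decode both $\tilde X_i$ and $\tilde X_j$, by (\ref{frames}). If it does not hear User-$j$, it decodes $\tilde X_i$ alone. After subtraction it sees $U_i$ through an erasure channel. The second message can therefore have any rate below $\alpha_i/n_0$.

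The total rate of the users in $S$ approaches $f_j(S)+(\sum_i\alpha_i-\beta')/n_0$, which exceeds $f_j(S)$. So $\mathcal J$ is not the capacity region. \hfill$\blacksquare$

\begin{center}\textbf{Proof of Theorem \ref{thm4}}\end{center}

\textit{Converse:} The bounds $R_i\le d$ are the capacities of the direct links. Put $m=K-1$ and $T=[m]$, and renumber the interferers so that $R_1\ge\dots\ge R_m$. Let $a_i=R_i/d$. For $B\subseteq\F^m$, write $\lead(B)$ for the leading positions of its span, and put $\val(B)=\sum_{i\in\lead(B)}a_i$. Note that $|\lead(B)\cap[t]|$ is the rank of $B$ restricted to the first $t$ coordinates.

Let $\pi$ be the law of the cross gains, and let $\lambda$ be a packing of total weight $d$, as defined in the proof of Theorem \ref{thm2}. The empty set may carry weight. Put $w_i=\sum_{B:\,i\in\lead(B)}\lambda(B)\le d$. If $i\in\lead(B)$, the values $(g\cdot x)_{g\in B}$ and $x_{i+1},\dots,x_m$ determine $x_i$. Given the later inputs, $Z_\lambda$ thus reveals $x_i$ on an event of probability $w_i$ that is independent of the inputs.

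Let $\theta_i(w)$ be the mutual information between $X_i^n$ and a copy in which each symbol is retained independently with probability $w$. Then $\theta_i(0)=0$, and Fano's inequality gives $\theta_i(d)\ge n(R_i-\epsilon_n)$. The function $\theta_i$ is concave: its second derivative is a sum of averaged second differences of entropy, which are nonpositive by submodularity. Therefore
\begin{align*}
n(R_K-\epsilon_n)&\le I[X_{[K]}^n;Y_K^n]-I[X_T^n;Y_K^n|X_K^n]\\
&\stackrel{(a)}{\le}n-\sum_{i=1}^mI[X_i^n;Z_\lambda^n|X_{i+1}^n,\dots,X_m^n]\\
&\stackrel{(b)}{\le}n-\sum_{i=1}^m\theta_i(w_i)
\ \stackrel{(c)}{\le}\ n-n\sum_{i=1}^m\frac{w_i}{d}(R_i-\epsilon_n).
\end{align*}
Here $(a)$ uses (\ref{pack}), Lemma \ref{lem1} and the chain rule, $(b)$ uses data processing and independence, and $(c)$ uses concavity. In the limit,
\[
R_K+\sum_B\lambda(B)\val(B)\le1 .
\]
By linear programming duality, the largest value of this sum over packings of weight $d$ is
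\begin{equation}
\label{lp}
\min_{y\ge0}\Big\{\sum_g\pi(g)y(g)+d\max_B\Big[\val(B)-\sum_{g\in B}y(g)\Big]\Big\}.
\end{equation}

Fix $y$. Let $A_s=\{g:y(g)\le s\}$ and $S_s=\{i:a_i>s\}$, and note that $S_s$ is an initial segment of $[m]$. Scan the vectors in increasing order of $y$, and let $B_0$ consist of those that enlarge the span. Each $g\in B_0$ adds exactly one leading position, say $\iota(g)$. Take
\[
B=\{g\in B_0:y(g)<a_{\iota(g)}\}.
\]
The vectors of $B_0$ with $\iota(g)\le t$ are independent on the first $t$ coordinates, since each raised the rank there when it was scanned. So $|\lead(B)\cap[t]|\ge|\{g\in B:\iota(g)\le t\}|$ for all $t$. As the $a_i$ are nonnegative and nonincreasing, this gives $\val(B)\ge\sum_{g\in B}a_{\iota(g)}$. Consequently,
\[
\val(B)-\sum_{g\in B}y(g)\ge\sum_{g\in B_0}\big(a_{\iota(g)}-y(g)\big)^+=\int_0^1|\lead(A_s)\cap S_s|\,ds .
\]
Let $L_s$ be the space of vectors in $\F^{S_s}$ orthogonal to $A_s$. Then
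\[
|\lead(A_s)\cap S_s|=|S_s|-\dim L_s,\qquad \phi_K(L_s)\le\pi\{g:y(g)>s\}.
\]
The expression minimized in (\ref{lp}) is therefore at least
\[
\int_0^1\big[\phi_K(L_s)+d(|S_s|-\dim L_s)\big]\,ds\ge\int_0^1\rho(S_s)\,ds .
\]
Rescaling $s$ by $d$ gives (\ref{lov}).

\textit{Achievability:} Fix $S\subseteq[K-1]$ and a subspace $L$ attaining $\rho(S)$. Over blocks of length $\ell$, let the users in $S$ draw random codebooks from the words of Lemma \ref{lem4}. The other interferers send zero, and User-$K$ uses uniform inputs.

As $\ell\to\infty$, each user in $S$ achieves a rate approaching $d$. Since $G_{KK}$ is never zero, User-$K$ achieves $1-\beta/\ell\ge1-\rho(S)$ by treating interference as noise.

Now share time among the sets $S=\{i<K:R_i>s\}$, with $s$ uniform on $[0,d]$. User-$i$, $i<K$, is active for a fraction $R_i/d$ of the time and obtains rate $R_i$. User-$K$ obtains the largest rate allowed by (\ref{lov}). \hfill$\blacksquare$

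\end{document}
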